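# A RIGIDITY THEOREM FOR ENDPOINT-LOCKED TOKEN CREDIT IN RLVR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In reinforcement learning with verifiable rewards (RLVR), ELVER uses a teacher to distribute credit over tokens under three requirements: an exact credit budget, uniform credit under neutral evidence, and values in $[0,1]$. We ask whether a better rule could meet these requirements, use the teacher, and ascend some objective. We consider binary rewards, a fixed length $T\ge2$, a fixed teacher, a large enough vocabulary, and continuous rules that see the rest of the group only through its success count. Suppose such a rule reads only sampled-token probabilities, meets the three requirements, and has an expected update that is a gradient for every verifier. We prove that this update equals that of uniform credit, so the teacher has no effect in expectation. No requirement can be dropped. Every other rule meeting them, including ELVER-Box, rotates forever on some two-parameter softmax task that mixes length-$T$ and one-token prompts. We also prove that a bounded rule with an objective must miss its budget by $\Omega(T)$ to favor one token by a constant margin over a constant range of log-probabilities. This order is tight.

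## 1 INTRODUCTION

Group relative policy optimization (GRPO) gives all tokens of a response equal credit (Shao et al., 2024). This is coarse, but with binary rewards and a fixed length its expected update is the gradient of a function of the success probability (Davis & Recht, 2025).

Endpoint-Locked Value-Path Evidence Reconciliation (ELVER; Anonymous, 2026) makes the credit finer. It reconstructs a value path from teacher–student likelihood ratios and uses the increments as credits. Its authors state three design requirements intended to keep the method aimed at the RLVR objective. Their analysis bounds the reconstruction error on one response. It leaves open what the resulting update optimizes, and whether another reconstruction could do better in this respect.

There are reasons to expect a positive answer. The true advantages form a path in $[0,1]$ with the right endpoints, and they give the exact policy gradient. Teacher-dependent objectives are plentiful. Moreover, on-policy distillation is not a gradient method, yet a correction term makes it one (Czarnecki et al., 2019).

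We show that no such repair is compatible with the three requirements, unless it removes the teacher from the expected update. The reason is geometric. Scale down all token probabilities of one response by a common factor. The budget dictates how that response's contribution to an objective changes along this motion. At the end of the motion the response has probability zero, so bounded credits leave no freedom there either. The main work is to isolate one response's contribution, since the group mean couples all responses.

Throughout, rewards are binary, the length and teacher are fixed, and rules are continuous and see other responses only through their success count. Section 3 gives the size conditions. "Having an objective" means that the expected update is a gradient for every verifier. We make three contributions:

- We determine the form that any objective must take (Theorem 1). For bounded rules with an objective, we deduce a tight tradeoff between budget error and nonuniform credit (Theorem 3). Both results allow the rule to read the entire student and teacher policies.
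- Among rules that read only sampled-token probabilities, we show that ELVER's three requirements and an objective force the expected update of uniform credit (Theorem 4). Each requirement is needed.
- We turn the absence of an objective into a task on which the expected dynamics never converge (Theorem 5). This applies to both ELVER rules, with the student arbitrarily close to the teacher on all length-$T$ prompts.

## 2 RELATED WORK

**Value paths and credit budgets.** Hindsight credit assignment expresses advantages through outcome-conditioned likelihood ratios (Harutyunyan et al., 2019). OPPO accumulates surrogate ratios into a value path (Li et al., 2026), and ELVER fixes both ends of such a path. CSCR reweights tokens while preserving the GRPO budget (He et al., 2026). We study the design space defined by these constraints.

**Updates without an objective.** Nota & Thomas (2020) show that the usual discounted policy-gradient update is not a gradient. Czarnecki et al. (2019) give a non-gradient criterion for on-policy distillation and an oscillating example. Schwab (2026) gives a potential criterion for length-normalized single-rollout updates. Closest to our work, Lee (2027) finds nonzero curl in two corrections of standardized GRPO with shared prefixes. For one such update, Lee obtains a periodic orbit from six rotated copies of a prompt.

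These works use the classical curl test on specified updates or families of updates. We solve the curl equations over all rules in our class. The rotated prompts in Theorem 5 are the device used by Lee. We combine it with a confining term so that it works for every continuous rule without an objective.

## 3 PRELIMINARIES

### 3.1 CREDIT RULES AND EXPECTED UPDATES

Fix a prompt, a length $T\ge2$, a group size $G\ge2$, and a finite vocabulary $\mathcal V$. We assume $|\mathcal V|\ge5$ and $|\mathcal V|^T\ge G+2$. Let $\mathcal Y=\mathcal V^T$.

The policy space $\Pi$ consists of all choices of a full-support next-token distribution at every prefix. It is convex and open in its affine hull. For a response $y$, write

$$p_t(y)=\pi(y_t\mid y_{<t}),\qquad p(y)=(p_t(y))_{t=1}^T,\qquad \pi(y)=\prod_t p_t(y).$$

A *verifier* is a set $U\subseteq\mathcal Y$ of accepted responses, with success probability $J=\pi(U)$. A group consists of $G$ independent responses. For one of them, let $R$ be its reward and $k$ the number of successes among the others. The group mean is $\mu=(R+k)/G$.

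A *credit rule* is a map $A(\pi,y,R,k)\in\mathbb R^T$ that is continuous in $\pi$. It may use a fixed teacher in any way, but it sees $U$ only through $R$ and $k$. It is a *sampled-token rule* if it depends on $\pi$ only through $p(y)$.

For any function $f$ of $k$, define the polynomial

$$\bar f(j)=\sum_{k=0}^{G-1}\binom{G-1}{k}j^k(1-j)^{G-1-k}f(k).$$

The values $f(k)$ are the Bernstein coefficients of $\bar f$, so $\bar f$ determines them. The expected on-policy update, with credits held fixed under differentiation, is the one-form

$$\omega_U=\sum_y\pi(y)\sum_{t=1}^T\bar A_t\big(\pi,y,\mathbf 1_U(y),J\big)\,d\log p_t(y).\tag{1}$$

For a parameterized policy, replacing $d$ by $\nabla_\theta$ gives the update $g(\theta)$.

Below, $\Omega\subseteq\Pi$ is nonempty, open and convex. A rule **has an objective on $\Omega$** if for every $U$ there is $\Psi_U\in C^1(\Omega)$ with $\omega_U=d\Psi_U$. Equivalently, its tabular softmax update is a gradient there. The objective may depend arbitrarily on the verifier and the teacher.

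The *verifier share* of token $t$ is the part of its credit that responds to the outcome:

$$\Delta_t(\pi,y,k)=A_t(\pi,y,1,k)-A_t(\pi,y,0,k).$$

### 3.2 BUDGETS AND DESIGN REQUIREMENTS

A *budget* is a function $b(R,k)$. A rule has *budget error at most $B$* if $|\sum_tA_t-b(R,k)|\le B$ always. It *meets the budget* if $B=0$. Put $\kappa_k=b(1,k)-b(0,k)$. The uniform rule $A_t=b/T$ has an objective, because its update is

$$\omega_U^{\rm unif}=\frac{\bar\kappa(J)}{T}\,dJ.\tag{2}$$

ELVER's budget is $b=R-\mu$, for which $\kappa_k=(G-1)/G$. The corresponding uniform rule is GRPO without standard-deviation scaling.

Fix a teacher $q\in\Pi$ with token probabilities $q_t(y)$. Define the value path by $v_1=\mu$ and $v_{t+1}=v_t+A_t$. For continuous rules, the requirements of Anonymous (2026) read as follows.

- **Goal I.** The path ends at $v_{T+1}=R$.
- **Goal II.** If $p_t(y)=q_t(y)$ for all $t$, then $A_t=(R-\mu)/T$ for all $t$.
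- **Goal III.** Every $v_t$ lies in $[0,1]$.

ELVER uses the evidence $\hat r_t$, which is $\log(q_t(y)/p_t(y))$ clipped to an interval with $0$ in its interior. *ELVER-Affine* takes the increments of the path $\mu\exp(\sum_{i<t}\hat r_i)$ and adds a common constant to meet Goal I. *ELVER-Box* minimizes

$$\sum_t\frac{(v_{t+1}-e^{\hat r_t}v_t)^2}{1+e^{2\hat r_t}}$$

subject to Goals I and III. The minimizer is unique (Anonymous, 2026, Proposition 2), and hence continuous in the evidence. Both are sampled-token rules satisfying Goals I and II.

## 4 OBJECTIVES FOR TOKEN CREDIT ASSIGNMENT

### 4.1 THE FORM OF AN OBJECTIVE

The first result assumes no budget and no bounds. Let $\Omega_y=\{p(y):\pi\in\Omega\}$, an open convex subset of $(0,1)^T$. On this set, write $\partial_t=p_t\,\partial/\partial p_t$.

**Theorem 1 (Form of an objective).** *Suppose a rule has an objective on $\Omega$. Then there are functions $c_0,\dots,c_G\in C^1(\Omega)$ and $h_y\in C^1(\Omega_y)$ such that, for every $U$,*

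$$\omega_U=d\Big[\sum_{n=0}^Gc_n(\pi)J^n+\sum_{y\in U}\pi(y)\,h_y(p(y))\Big].\tag{3}$$

*Moreover, if $C_k(\pi)$ are the Bernstein coefficients of $j\mapsto\sum_{n\ge1}nc_n(\pi)j^{n-1}$, then*

$$\Delta_t(\pi,y,k)=C_k(\pi)+h_y(p(y))+\partial_th_y(p(y)).\tag{4}$$

Appendix A.1 gives the proof. By (4), differences between the shares of two tokens can depend only on the response and its own token probabilities. We will use the identities

$$g_y:=Th_y+\sum_t\partial_th_y,\qquad \sum_t\Delta_t=TC_k(\pi)+g_y(p(y)),\qquad \frac{d}{d\lambda}\big[\lambda^Th_y(\lambda p)\big]=\lambda^{T-1}g_y(\lambda p).\tag{5}$$

### 4.2 VERIFIER SHARES UNDER A BUDGET

**Proposition 2 (Exact budget).** *Suppose a rule meets a budget and has an objective on $\Omega$.*

*(i) The deviation $e_t=\Delta_t-\kappa_k/T$ depends only on $y$ and $p(y)$. Whenever $p$ and $\lambda p$ lie in $\Omega_y$,*

$$e_t(\lambda p)=\lambda^{-T}e_t(p).$$

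*(ii) If $\Omega=\Pi$ and the rule is bounded, then $\Delta_t=\kappa_k/T$ everywhere. Also $\omega_U=\omega_U^{\rm unif}+dc_0$, where $c_0$ does not depend on $U$.*

*Proof.* Apply Theorem 1 to $A-b/T$. This rule has an objective, zero budget, and shares $e_t$. By (5), $C_k(\pi)=-g_y(p(y))/T$ for every $y$ and $k$.

Take responses $y,z$ with different first tokens. The entries of $p(y)$ and $p(z)$ belong to a common affine coordinate system on $\Pi$. Since $C_k$ is a function of either block alone, it is constant. The constant does not depend on $k$. Hence $c_1$ is constant and $c_n=0$ for $n\ge2$.

Absorb $c_1$ into each $h_y$. Then $g_y=0$ and $e_t=h_y+\partial_th_y$. By (5) and convexity of $\Omega_y$, we have $h_y(\lambda p)=\lambda^{-T}h_y(p)$. Differentiating in $p$ gives (i).

For (ii), let $\lambda\downarrow0$ in $e_t(p)=\lambda^Te_t(\lambda p)$ to obtain $e_t=0$. Then $d(\pi(y)h_y)=\pi(y)\sum_te_t\,d\log p_t(y)=0$, so (3) reduces to $dc_0$. □

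At ELVER's training length $T=8192$, lowering each token probability by one percent multiplies any deviation from equal shares by more than $10^{35}$.

**Normalized reweighting.** Consider $A_t=b(R,k)w_t(\pi,y)$, with continuous nonnegative weights summing to one and some $\kappa_k\ne0$. By (ii), this rule has an objective on $\Pi$ only if $w_t\equiv1/T$. This covers normalized entropy weights, and CSCR with frozen scorers.

**Reconstruction error.** Suppose Goals I and III hold and the rule has an objective on $\Pi$. By (ii), changing $R$ from $0$ to $1$ raises $v_T$ by $1-(G-1)/(GT)$. Both versions of $v_T$ lie in $[0,1]$, so $|A_T|<1/T$ always. If the last token decides the outcome by a fair coin, its true advantage is $\pm\frac12$. The reconstruction error then exceeds $\frac12-\frac1T$ on every response, however good the teacher is.

We now relax the budget. Fix $y$ and positions $t\ne t'$. An *exchange of width $w$* is a path of policies $(\pi_u)_{0\le u\le w}$ that multiplies $p_t(y)$ by $e^u$ and $p_{t'}(y)$ by $e^{-u}$. It leaves the other entries of $p(y)$ unchanged.

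**Theorem 3 (Budget lower bound).** *Suppose a bounded rule has an objective on $\Pi$ and budget error at most $B$. Then, for every exchange and every $k$,*

$$\Big|\int_0^w(\Delta_t-\Delta_{t'})(\pi_u,y,k)\,du\Big|\le\frac{8B}{T}.$$

*Thus keeping $\Delta_t-\Delta_{t'}\ge\delta>0$ along an exchange of width $w$ requires $B\ge\delta wT/8$. For all $\delta,w>0$, some bounded rule with an objective does this with $B\le\delta wT$.*

*Proof.* We have $|\sum_i\Delta_i-\kappa_k|\le2B$. By (5), any two responses satisfy

$$|g_y(p(y))-g_z(p(z))|\le4B$$

under every policy. Take $z_1\ne y_1$. Any two values of $p(y)$ are both compatible with one value of $p(z)$ whose first entry is small enough. Therefore any two values of $g_y$ differ by at most $8B$.

Let $p,p'$ be the values of $p(y)$ at the ends of the exchange. Put $H(\lambda)=h_y(\lambda p')-h_y(\lambda p)$ for $0<\lambda\le1$. By (4), $H(\lambda)$ is the integral of $\Delta_t-\Delta_{t'}$ along the exchange scaled by $\lambda$. So $H$ is bounded, and $H(1)$ is the integral in the statement. By (5),

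$$\big|(\lambda^TH(\lambda))'\big|\le8B\lambda^{T-1}.$$

Integrating over $(0,1]$ gives $|H(1)|\le8B/T$. Section 5.1 gives the matching rule. □

If the credits are increments of any path in $[0,1]$, the budget error relative to $b=0$ is at most one. So even with unlocked endpoints, an objective forces $\delta w\le8/T$.

### 4.3 THE THREE REQUIREMENTS DETERMINE THE UPDATE

Proposition 2 still allows a term $c_0$ that ignores the verifier, such as a distillation penalty. Goals II and III together remove it.

**Theorem 4 (Rigidity).** *Suppose a sampled-token rule satisfies Goals I–III and has an objective on $\Pi$. Then, for every policy and every verifier,*

$$\omega_U=\frac{G-1}{GT}\,dJ.$$

*The conclusion fails if any one of the three goals is omitted.*

The proof in Appendix A.2 compares groups that fail entirely with groups that succeed entirely. Their paths can leave the boundary of $[0,1]$ only in opposite directions, yet they must produce the same expected update. Section 5.2 gives the three counterexamples.

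### 4.4 ROTATION WITHOUT AN OBJECTIVE

On a one-token response, Goal I forces the credit $R-\mu$. We use that credit on one-token prompts below.

**Theorem 5 (Non-convergence).** *Suppose a rule has no objective on $\Omega$. Then there exist a finite distribution of prompts with verifiers, a softmax policy with logits affine in $\theta\in\mathbb R^2$, and a closed annulus $K$ around the origin, with the following properties.*

1. *Each prompt is either a one-token question or a copy of the length-$T$ prompt. On the copies, $\pi_\theta\in\Omega$ for all $\theta\in K$.*
2. *Every solution of $\dot\theta=g(\theta)$ starting in $K$ stays in $K$. Its polar angle increases at a rate bounded away from zero.*

*Property 2 also holds for the iteration $\theta\leftarrow\theta+\eta g(\theta)$ with any sufficiently small constant $\eta>0$.*

The proof is in Appendix A.3. A gradient flow cannot behave this way, since its objective would grow without bound on $K$.

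Theorems 4 and 5 therefore give a dichotomy for sampled-token rules satisfying Goals I–III. Either the expected update always equals that of uniform credit, or the rule rotates forever on some such task.

**Corollary 6 (ELVER).** *Neither ELVER-Box nor ELVER-Affine has an objective on any open convex neighborhood of the teacher. Theorem 5 applies to both rules in every such neighborhood.*

*Proof.* Suppose one of them has an objective on such a neighborhood. By Goal II, $e_t=0$ at $\pi=q$. Choose a nearby policy with $p_t(y)=e^{-\rho}q_t(y)$ for all $t$, where $\rho>0$ is small. Proposition 2(i) gives $e_t=0$ there too.

Take $k=0$. A failed response has $\mu=0$ and receives zero credit. So a successful response, with $\mu=1/G$ and constant evidence $\rho$, must receive uniform credit.

For Affine, the credits are $\mu e^{\rho(t-1)}(e^\rho-1)$ plus a constant. These are not uniform.

For Box, uniform credit means that the straight path from $1/G$ to $1$ is optimal. Its internal values lie in $(0,1)$, so optimality requires

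$$(1+e^{2\rho})v_t=e^\rho(v_{t-1}+v_{t+1})=2e^\rho v_t.$$

This forces $\rho=0$, a contradiction. □

### 4.5 SUMMARY: SIX CREDIT RULES

Table 1: Properties of six sampled-token rules. Rules (a)–(c) are defined in Section 5.2.

| Rule | Goal I | Goal II | Goal III | Objective on $\Pi$ | Update differs from uniform |
|---|---|---|---|---|---|
| Uniform | yes | yes | yes | yes | **no** |
| ELVER-Box | yes | yes | yes | **no** | yes |
| ELVER-Affine | yes | yes | **no** | **no** | yes |
| Rule (a) | **no** | yes | yes | yes | yes |
| Rule (b) | yes | **no** | yes | yes | yes |
| Rule (c) | yes | yes | **no** | yes | yes |

By Theorem 4, no sampled-token rule has all five properties.

## 5 EXAMPLES

### 5.1 MATCHING THE BOUNDS

For any $C^1$ functions $h_y$, the rule

$$A_i=b(R,k)/T+R\,(h_y+\partial_ih_y)\tag{6}$$

has update $\omega_U^{\rm unif}+d\sum_{y\in U}\pi(y)h_y$. In particular, it has an objective.

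**Linear budget error suffices.** Choose a $C^1$ function $\chi$ with bounded derivative, $|\chi|\le2w$, and $\chi(x)=x$ on $[-w,w]$. In (6), take

$$h_y(p)=\tfrac\delta2\,\chi\big(\log(p_t/p_{t'})\big).$$

The rule is bounded. Since $\sum_i\partial_ih_y=0$, its budget error is at most $T\sup|h_y|\le\delta wT$. Its shares satisfy $\Delta_t-\Delta_{t'}=\delta\chi'$. This equals $\delta$ along any exchange on which $\log(p_t/p_{t'})$ runs from $-w$ to $w$, and such an exchange exists with $p_t,p_{t'}$ small. This completes Theorem 3.

**Exponential credits allow unequal shares.** Add $R\prod_i(q_i(y)/p_i(y))$ to the first uniform credit and subtract it from the second. The budget is met. The extra update is

$$d\sum_{y\in U}\Big(\prod_iq_i(y)\Big)\log\frac{p_1(y)}{p_2(y)},$$

so the rule has an objective. Thus Proposition 2(ii) needs boundedness.

### 5.2 EACH REQUIREMENT IS NEEDED

Let $x=\log(p_1(y)/q_1(y))$ and $\psi(x)=x_+^2/(1+x_+^2)$, where $x_+=\max\{x,0\}$. Both $\psi$ and $\psi'$ are continuous, take values in $[0,1]$, and vanish at $0$.

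**(a) Without Goal I.** Use (6) with $b=R-\mu$ and $h_y=-\psi(x)/(G(T+1))$. Goal II holds. Failed responses keep the uniform path. On a successful response the uniform path lies in $[1/G,1]$, and the correction lowers it by at most $1/G$. So Goal III holds. For $U=\{y\}$, the added objective $\pi(y)h_y$ is not constant.

**(b) Without Goal II.** Put $\nu=k/(G-1)$. Add $(\psi(x)-\nu)/4$ to the first uniform credit and subtract it from the second. Goal I holds, and only $v_2$ changes. On the uniform path,

$$v_2\ge\mu/2\ge\nu/4,\qquad 1-v_2\ge(1-\mu)/2\ge(1-\nu)/4.$$

Hence Goal III holds.

The terms in $\nu$ contribute nothing in expectation, because $\nu$ is independent of the response. The change to the second credit also contributes nothing, because it is determined before that token is drawn. The extra update is therefore

$$\frac14\sum_{a\in\mathcal V}\psi\Big(\log\frac{\pi(a)}{q(a)}\Big)\,d\pi(a),$$

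where $\pi(a)$ and $q(a)$ are first-token probabilities. Each summand is the differential of a function of one variable, so the rule has an objective. The extra update is nonzero whenever the two first-token distributions differ.

**(c) Without Goal III.** Use rule (b) with $\nu$ replaced by $0$. Goals I and II hold, and the expected update is the same as in (b). In a group that succeeds entirely, $v_2>1$ whenever $x>0$.

## 6 CONCLUSION

Among continuous sampled-token rules, ELVER's three requirements leave only one expected update that is a gradient for every verifier: that of uniform credit. A better reconstruction cannot change this. For bounded rules with an objective, sustained unequal verifier shares require a budget error linear in the response length.

These are worst-case statements about expected updates, and they are consistent with ELVER's reported benchmark gains. A rule may behave well for particular teachers, verifiers and parameterizations. Our class also excludes rules that learn more about the verifier than $(R,k)$, for example through a trained critic or resampled prefixes. The true advantages escape the theorem for this reason.

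## REFERENCES

Anonymous. Token credit assignment as a boundary-value problem in RLVR. Under review at ICLR 2027, 2026.

W. M. Czarnecki, R. Pascanu, S. Osindero, S. Jayakumar, G. Świrszcz, and M. Jaderberg. Distilling policy distillation. In *AISTATS*, 2019.

D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? arXiv preprint, 2025.

A. Harutyunyan et al. Hindsight credit assignment. In *NeurIPS*, 2019.

Q. He, Z. Wu, and Z. Wang. Not all tokens deserve equal credit: Counterfactual sensitivity credit reallocation for long-CoT reasoning. arXiv:2607.27888, 2026.

H. Lee. Credit assignment when rollouts share a prefix. arXiv:2612.50673, 2027.

Y. Li, R. Miao, T. Lan, and Z. Qi. OPPO: Bayesian value recursion for token-level credit assignment in LLM reasoning. arXiv:2605.21851, 2026.

C. Nota and P. S. Thomas. Is the policy gradient a gradient? In *AAMAS*, 2020.

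L. D. Schwab. Ascent conditions for length-normalized single-rollout policy updates. arXiv:2610.14670, 2026.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

## A ADDITIONAL ANALYSIS OF CREDIT RULES

Credits are only assumed continuous, so exterior derivatives are taken in the sense of distributions. We use two standard facts, both obtained by mollification.

- On a convex open set, a continuous one-form has zero exterior derivative if and only if it is the differential of a $C^1$ function.
- A continuous function with a continuous distributional gradient is $C^1$.

### A.1 PROOF OF THEOREM 1

**Coordinates.** Take at most four responses with distinct first tokens. At every prefix, some token is used by none of them, because $|\mathcal V|\ge5$. Omitting one such token per prefix gives affine coordinates on $\Pi$ that include all token probabilities of these responses. In particular, their forms $d\log p_t(\cdot)$ are linearly independent at every policy. Write

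$$\ell_y=d\log\pi(y)=\sum_td\log p_t(y),\qquad \ell_U=\sum_{y\in U}\ell_y.$$

**Expansion by degree.** Write $\bar\Delta_t(\pi,y,j)=\sum_{n=1}^G\delta_{n,t}(\pi,y)j^{n-1}$, and set $\gamma_{n,y}=\sum_t\delta_{n,t}(\pi,y)\,d\log p_t(y)$. Splitting each credit in (1) into its value at $R=0$ and its verifier share gives

$$\omega_U=\beta_0+\sum_{n=1}^G\Big[J^n\beta_n+J^{n-1}\sum_{y\in U}\pi(y)\gamma_{n,y}\Big].\tag{7}$$

Here the $\beta_n$ are continuous one-forms independent of $U$, with $\beta_G=0$. We prove by downward induction on $n$ that each bracket is exact for every $U$, and identify its potential.

Suppose the brackets above $n$ are exact. Subtract them, and call the remaining exact forms $\omega'_U$. These are polynomials of degree at most $n$ in the indicators $\mathbf 1_U(y)$. For $|U|=n$, an alternating sum extracts the coefficient of the product of the $n$ indicators:

$$\sum_{U'\subseteq U}(-1)^{n-|U'|}\omega'_{U'}=(n-1)!\Big(\prod_{y\in U}\pi(y)\Big)\sum_{y\in U}\xi_y,\qquad \xi_y:=\gamma_{n,y}+\beta_n.\tag{8}$$

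This form is exact. Taking its exterior derivative and dividing by the positive prefactor yields

$$\sum_{y\in U}d\xi_y+\ell_U\wedge\sum_{y\in U}\xi_y=0\qquad(|U|=n).\tag{9}$$

**Degrees $n\ge2$.** Choose $y,y',z,z'$ with distinct first tokens, and a set $U_0$ of $n-2$ other responses. This is possible because $|\mathcal Y|\ge G+2$. Apply (9) to the unions of $U_0$ with $\{y,z\}$, $\{y',z\}$, $\{y,z'\}$ and $\{y',z'\}$. Add the four equations with signs $+,-,-,+$. All derivatives, all terms involving $U_0$, and all occurrences of $\beta_n$ cancel, leaving

$$(\ell_y-\ell_{y'})\wedge(\gamma_{n,z}-\gamma_{n,z'})+(\ell_z-\ell_{z'})\wedge(\gamma_{n,y}-\gamma_{n,y'})=0.$$

Both terms are continuous, so this holds pointwise. The coefficient of $d\log p_t(y)\wedge d\log p_{t'}(z)$ gives

$$\delta_{n,t'}(\pi,z)=\delta_{n,t}(\pi,y).$$

This holds for all $t,t'$ and all $y,z$ with different first tokens. Hence every $\delta_{n,t}(\pi,y)$ equals one continuous function, which we call $nc_n(\pi)$. Thus $\gamma_{n,y}=nc_n\ell_y$.

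Substituting in (9) and dividing by $n$ gives

$$d\beta_n+\ell_U\wedge(\beta_n-dc_n)=0.$$

Subtracting this equation for sets that differ in one element gives

$$(\ell_y-\ell_{y'})\wedge(\beta_n-dc_n)=(\ell_z-\ell_{z'})\wedge(\beta_n-dc_n)=0.$$

The two left factors are smooth and linearly independent. Expanding in a local coframe containing them shows that $dc_n=\beta_n$. So $c_n$ is $C^1$. Since $\sum_{y\in U}\pi(y)\ell_y=dJ$, the $n$th bracket of (7) equals $d(c_nJ^n)$ for every $U$.

**Degree one.** By (8), for each $y$ there is $f_y\in C^1(\Omega)$ with

$$\pi(y)(\gamma_{1,y}+\beta_1)=d\big(\pi(y)f_y\big).$$

Consequently,

$$\eta_y:=df_y-\beta_1=\sum_t\big(\delta_{1,t}(\pi,y)-f_y\big)\,d\log p_t(y),\tag{10}$$

and $d\eta_y=-d\beta_1$ for every $y$.

Use coordinates containing the token probabilities of three responses with distinct first tokens. By (10), a component of $d\eta_y$ vanishes unless one of its two coordinates belongs to $y$. Any two coordinates miss one of the three responses. Hence $d\beta_1=0$, and $\beta_1=dc_1$ for some $c_1\in C^1(\Omega)$.

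Now $d(f_y-c_1)=\eta_y$ vanishes along the fibers of the affine map $\pi\mapsto p(y)$. These fibers are convex in $\Omega$. Therefore $f_y-c_1=h_y(p(y))$ for some $h_y\in C^1(\Omega_y)$. Equation (10) becomes

$$\delta_{1,t}=c_1+h_y+\partial_th_y,$$

and the first bracket of (7) equals $d\big[c_1J+\sum_{y\in U}\pi(y)h_y\big]$.

**Degree zero.** Finally, $\beta_0=\omega_\emptyset$ is exact, say $\beta_0=dc_0$. Summing the brackets proves (3). We have also shown that

$$\bar\Delta_t(\pi,y,j)=\sum_{n\ge1}nc_n(\pi)j^{n-1}+h_y+\partial_th_y.$$

Taking Bernstein coefficients proves (4). □

### A.2 PROOF OF THEOREM 4

Goal III implies $|A_t|\le1$. By Proposition 2(ii) and (2),

$$\omega_U=\frac{G-1}{GT}\,dJ+dc_0.$$

We must show that $c_0$ is constant. For $U=\emptyset$ and $U=\mathcal Y$ we have $dJ=0$, so $\omega_\emptyset=\omega_{\mathcal Y}=dc_0$.

Let $v^0(\pi,y)$ be the path for $(R,k)=(0,0)$, and $v^1(\pi,y)$ the path for $(R,k)=(1,G-1)$. Define

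$$D_t=v_t^0+(1-v_t^1).$$

Both summands are nonnegative by Goal III, and $D_1=0$. Grouping (1) by prefixes gives

$$0=\omega_\emptyset-\omega_{\mathcal Y}=\sum_{t=1}^T\sum_{|s|=t-1}\pi(s)\sum_{a\in\mathcal V}\mathbb E_\pi[D_{t+1}-D_t\mid sa]\;d\pi(a\mid s).$$

At a given prefix, the only linear relation among the forms $d\pi(a\mid s)$ is that they sum to zero. Therefore

$$\mathbb E_\pi[D_{t+1}-D_t\mid sa]\ \text{ does not depend on }a.\tag{11}$$

Let $\Pi_t$ be the set of policies that agree with $q$ at every prefix of length less than $t-1$. Thus $\Pi=\Pi_0=\Pi_1\supseteq\Pi_2\supseteq\cdots$.

**Claim.** For $0\le t\le T$ and $\pi\in\Pi_t$, we have $D_{t+1}(\pi,y)=0$ for every $y$.

The case $t=0$ is $D_1=0$. Let $t\ge1$, and assume the claim for $t-1$, so that $D_t=0$ on $\Pi_t$. Fix a prefix $s$ of length $t-1$. For $\pi\in\Pi_t$, put

$$m(\pi,a)=\mathbb E_\pi[D_{t+1}\mid sa].$$

By (11), $m(\pi,a)$ does not depend on $a$. By the sampled-token assumption, it depends on $\pi\in\Pi_t$ only through the *branch at $a$*. This consists of $\pi(a\mid s)$ and the distributions at $sa$ and its extensions.

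Given $\pi$ and $a$, choose two further tokens $a',a''$. Take $\pi'\in\Pi_t$ with the same branch at $a$ as $\pi$, and with

$$\pi'(a'\mid s)<1-q(a''\mid s).$$

Then there is $\pi''\in\Pi_t$ whose branch at $a'$ is that of $\pi'$, and whose branch at $a''$ is that of $q$. We obtain

$$m(\pi,a)=m(\pi',a)=m(\pi',a')=m(\pi'',a')=m(\pi'',a'').$$

Under $\pi''$, every response through $sa''$ has the teacher's probabilities at all positions. By Goal II its two paths are $v^0\equiv0$ and $v^1\equiv1$. So the last quantity is zero. Since $D_{t+1}\ge0$ and $\pi$ has full support, $D_{t+1}$ vanishes on every response through $sa$. This proves the claim.

On $\Pi_t$ we now have $v_t^0=v_{t+1}^0=0$, so token $t$ receives zero credit when $U=\emptyset$. Hence, at points of $\Pi_t$, the form $dc_0=\omega_\emptyset$ vanishes on directions that change only the distributions at prefixes of length $t-1$.

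Given any target policy, start from $q$. For $t=T,T-1,\dots,1$, move the distributions at prefixes of length $t-1$ linearly to their target values. Stage $t$ stays in $\Pi_t$, so $c_0$ never changes. Therefore $c_0$ is constant. The last assertion of the theorem was proved in Section 5.2. □

### A.3 PROOF OF THEOREM 5

**A circle with positive circulation.** For some verifier $U$, the form $\omega_U$ is not exact on $\Omega$, and hence not closed. Parameterize $\Pi$ by logits $\zeta\in\mathbb R^d$, fixing one logit per prefix at zero. Let $F(\zeta)$ be the expected update in these coordinates, and let $Z$ be the preimage of $\Omega$.

Some closed disc in $Z$, parallel to a coordinate plane, has nonzero circulation of $F$ around its boundary. Otherwise each mollification of $F$ would have zero circulation around all sufficiently small such discs. Green's theorem would make its curl vanish, and passing to the limit would make $\omega_U$ closed.

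Write this disc as $\{\zeta_0+E\theta:\|\theta\|\le1\}$, where $E$ is a $d\times2$ matrix. After swapping the columns of $E$ if necessary, the field

$$f(\theta)=E^\top F(\zeta_0+E\theta)$$

has circulation $\Gamma(1)>0$, where $\Gamma(\rho)$ denotes circulation around the circle of radius $\rho$. For all small $\varepsilon>0$, the disc of radius $1+\varepsilon$ also maps into $Z$, and $\Gamma>0$ on $[1-\varepsilon,1+\varepsilon]$.

**Rotating prompts.** Let $O_\phi$ be rotation by $\phi$. For each of $N$ equally spaced angles $\phi$, take a copy of the prompt with verifier $U$ and logits $\zeta_0+EO_\phi\theta$. As $N\to\infty$, their mean update converges uniformly on compact sets to

$$f^\circ(\theta)=\frac1{2\pi}\int_0^{2\pi}O_\phi^\top f(O_\phi\theta)\,d\phi.$$

At radius $\rho$, the counterclockwise tangential component of $f^\circ$ is $\Gamma(\rho)/(2\pi\rho)$.

**Confining prompts.** Consider a one-token question with three options, of logits $x-3$, $0$ and $3-x$. Only the middle option is correct. To use the whole vocabulary, split the last option evenly among the remaining tokens. The success probability is

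$$\sigma(x)=\frac1{1+2\cosh(x-3)},$$

and the expected update in $x$ is $\frac{G-1}{G}\sigma'(x)$. Define

$$P(\rho)=\frac1{2\pi}\int_0^{2\pi}\sigma(\rho\cos\phi)\,d\phi.$$

This function is positive and real analytic, and it tends to zero as $\rho\to\infty$. Also $P'(0)=0$. With $c=\cosh3$,

$$P''(0)=\frac{\sigma''(0)}2=\frac{2c^2-c-4}{(1+2c)^3}>0.$$

So $P$ attains its maximum over $[0,\infty)$ at some $\tau>0$. The zeros of $P'$ are isolated. We can therefore fix $\varepsilon$ small enough that, in addition to the conditions above,

$$P'(\tau(1-\varepsilon))>0>P'(\tau(1+\varepsilon)).$$

For each of the $N$ angles, take one such question with $x=\tau(O_\phi\theta)_1$. On $K=\{1-\varepsilon\le\|\theta\|\le1+\varepsilon\}$, their mean update converges uniformly to the radial field

$$f^{\rm rad}(\theta)=\frac{G-1}{G}\,\tau P'(\tau\|\theta\|)\,\frac{\theta}{\|\theta\|}.$$

This field points strictly into $K$ on both boundary circles.

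**The mixture.** Give the rotating prompts total weight $\alpha$ and the confining prompts total weight $1-\alpha$. For small $\alpha>0$, the field $\alpha f^\circ+(1-\alpha)f^{\rm rad}$ points strictly into $K$ on its boundary. Its tangential component is positive throughout $K$.

These are strict inequalities on compact sets, so they also hold for the actual update $g$ when $N$ is finite and large. No solution can leave $K$, and its angular velocity has a positive lower bound there.

For the discrete iteration, continuity makes $g$ point uniformly inward on a thin layer along each boundary circle. For small $\eta$, the identity

$$\|\theta+\eta g\|^2=\|\theta\|^2+2\eta\langle\theta,g\rangle+\eta^2\|g\|^2$$

shows that a step from either layer stays in $K$. A step from elsewhere in $K$ is too short to reach the boundary. Each step increases the polar angle by at least a fixed positive multiple of $\eta$. □
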